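# A Short Soundness Proof for the Hoare Logic of Symmetry Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehta and Hsu introduced a Hoare logic whose assertions are group actions, and proved it sound for an imperative language in which loops are assumed to terminate. We give a shorter, self-contained proof for the same language and all fourteen rules. A triple is valid exactly when a group preserves the input-output graph of the program. Under this reading, six rules restate definitions, one passes from generators to their products, and the other seven follow from one lemma: equivariant relations are closed under composition, union and pairing. The stabilizer of the graph also gives a weakest pre-condition among actions on whole states. It requires no faithfulness assumption, but need not be finitely presented.

## 1 Introduction

A construction that uses only symmetric ingredients has a symmetric result. This principle often replaces a calculation by an inspection of how an object was defined. We apply it to the soundness of a program logic.

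The logic is due to Mehta and Hsu [9]. Its triples say that transforming the input of a program by an element $g$ of one group transforms the output by an element $\varphi(g)$ of another. Its central theorem is that every derivable triple is valid.

*Prior work.* The only earlier proof we know is the original one [9, Appendix B]. It takes the fourteen rules in turn and, for each nontrivial rule, compares an execution with its transformed copy. Sequencing, the two consequence rules, direct products, conditionals and the two loops each receive their own argument. Assignments are checked coordinate by coordinate, and free products use a further lemma.

*Our work.* We keep the induction on derivations and remove these calculations. To each triple we attach a set of input-output pairs, its *graph*. Validity says that the group maps this set into itself. In each of the seven rules just listed, the graph of the conclusion is built from the graphs of the premises, together with restrictions and tests, by three operations on relations. So symmetry has to be checked only for those operations, and each check takes one sentence.

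*Outline.* Section 2 illustrates the idea. The paper then has three parts.

1. We recall the logic in full and state its soundness theorem (Section 3).
2. We prove the theorem under the original assumption that loops terminate, using no result of [9] (Section 4).
3. We obtain weakest pre-conditions as stabilizers of graphs (Section 5).

Sections 6 and 7 discuss related work and open directions.

## 2 Technical Overview

Let $F:X\to Y$ be a function, and let $p$ and $q$ be transformations of $X$ and $Y$. Then $F\circ p=q\circ F$ holds exactly when the map $(x,y)\mapsto(p(x),q(y))$ sends the graph of $F$ into itself. The second formulation also makes sense for relations. It therefore applies to the pieces of a program, such as a test or a single branch, which are not total functions.

*A warm-up example.* Consider $\mathbf{while}\ x\ \mathbf{do}\ C$ with body

$$C\;=\;(y:=y+1;\ \ k:=k-1;\ \ x:=k>0),$$

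and let $\mathbb Z$ act on states by translating $y$. Write $x?$ for the identity relation on the states where $x$ is true, and $\neg x?$ for the identity on the other states. The graph of the loop is

$$\bigcup_{n\ge0}\ (x?\,;C)^n;\neg x? .$$

Translating $y$ in both components of a pair preserves each of $x?$, $\neg x?$ and $C$. Hence it preserves their composites, and the union of these composites. So the loop commutes with translation.

## 3 Symmetry Program Logic

The definitions and rules in this section are those of [9], in more compact notation.

### 3.1 Assertions

Fix a finite set $\mathit{Vars}$ of variables. For $V\subseteq\mathit{Vars}$, let $V^c$ be its complement and let $\Sigma_V$ be the set of maps $V\to\mathbb Z$. The set of states is $\Sigma=\Sigma_{\mathit{Vars}}$. We write $\rho_W$ for restriction to $W$, from any set of variables containing $W$.

An *assertion on $V$* is an action of a group on $\Sigma_V$. Throughout, $A=(G,a_V)$ and $B=(H,b_W)$ are assertions on $V$ and $W$, and $D$ is a third assertion. In [9], actions and homomorphisms are written using finite presentations, and every assertion in a rule is required to denote an action. Validity depends only on these denotations, so we work with them directly and allow arbitrary groups.

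The rules use four constructions.

- The *trivial assertion* $E_U$ is the action of the one-element group $E$ on $\Sigma_U$.
- For disjoint $V$ and $W$, the *direct product* $A\times B$ is the componentwise action of $G\times H$ on $\Sigma_{V\cup W}=\Sigma_V\times\Sigma_W$.
- The *lifting* $\bar A=(G,\bar a_{\mathit{Vars}})$ acts by $a$ on $V$ and fixes the other variables. Thus $\bar A=A\times E_{V^c}$, identifying $G\times E$ with $G$. If $V=\mathit{Vars}$, then $\bar A=A$.
- For actions $A_1,A_2$ of $G_1,G_2$ on $\Sigma$, the *free product* $A_1*A_2$ is the action of $G_1*G_2$ that restricts to $A_i$ on $G_i$.

The identity homomorphism is $\mathbf{eq}$, and the homomorphism to $E$ is $\mathbf{e*}$. We put $(\varphi_1\times\varphi_2)(g)=(\varphi_1(g),\varphi_2(g))$. The homomorphism $\varphi_1*\varphi_2$ between free products restricts to $\varphi_i$ on the $i$th factor.

**Definition 3.1.** For a homomorphism $\varphi:G\to H$, the *entailment* $A\xrightarrow{\varphi}B$ holds if $W\subseteq V$ and

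$$\rho_W(\bar a_g(\sigma))=b_{\varphi(g)}(\rho_W(\sigma))\qquad\text{for all }g\in G,\ \sigma\in\Sigma.$$

### 3.2 Programming Model

Commands are built from $\mathbf{skip}$ and assignments by sequencing, conditionals and two kinds of loops. The guard of a conditional or while-loop is a boolean variable. Loops are assumed to terminate, so a command $C$ denotes a function $\Sigma\to\Sigma$, which we also call $C$. It fixes every variable outside the set $\mathsf{VARS}(C)$ of variables that the command modifies.

We identify functions with their graphs. The relation $R;S$ is $R$ followed by $S$, and $R^n$ is the $n$-fold composite, with $R^0=\mathrm{id}$. An assignment updates one variable, $\mathbf{skip}$ denotes $\mathrm{id}$, and sequencing denotes composition. With the tests $x?$ and $\neg x?$ of Section 2, the remaining clauses of [9, Appendix B.2] read

$$
\begin{aligned}
\mathbf{if}\ x\ \mathbf{then}\ C_1\ \mathbf{else}\ C_2\ &=\ (x?\,;C_1)\cup(\neg x?\,;C_2),\\
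\mathbf{for}_n\ C\ &=\ C^n,\\
\mathbf{while}\ x\ \mathbf{do}\ C\ &=\ \textstyle\bigcup_{n\ge0}\,(x?\,;C)^n;\neg x? .
\end{aligned}
$$

Here $\mathbf{for}_n\ C$ abbreviates a loop $\mathbf{for}\ (t:=0;\,t<\alpha_1;\,t:=t+\alpha_2)\ \mathbf{do}\ C$ whose constant parameters $\alpha_1,\alpha_2$ give $n$ iterations. The last clause is the usual least fixed point: its $n$th term collects the executions with exactly $n$ iterations.

### 3.3 Symmetry Triples

**Definition 3.2.** For a homomorphism $\varphi:G\to H$, the triple $\{A\}\,C\,\{B\}_\varphi$ is *valid* if

$$\rho_W(C(\bar a_g(\sigma)))=b_{\varphi(g)}(\rho_W(C(\sigma)))\qquad\text{for all }g\in G,\ \sigma\in\Sigma.$$

The assignment rule computes its post-condition. Let $C$ be the assignment $v_i:=f(v_1,\dots,v_k)$, and suppose that $f$ is injective in $v_i$ when its other arguments are fixed. Since $C$ preserves the other variables, $C:\Sigma\to\Sigma$ is injective.

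**Definition 3.3.** The assertion $\mathsf{POST}(A,f)=(G,a'_{\mathit{Vars}})$ fixes every state outside $C(\Sigma)$, and acts on $C(\Sigma)$ by

$$a'_g(C(\sigma))=C(\bar a_g(\sigma)).$$

This is the map "undo $C$, act, redo $C$" that [9, Definition 4.2] writes in coordinates. It is an action because it is a copy of $\bar A$ along the bijection $\Sigma\to C(\Sigma)$, together with the trivial action on the complement.

### 3.4 Proof Rules

There are seven rules for program statements.

| Rule | Premises | Conclusion |
|---|---|---|
| SKIP | none | $\{A\}\,\mathbf{skip}\,\{A\}_{\mathbf{eq}}$ |
| ASSGN | $f$ is injective in $v_i$ | $\{A\}\,v_i:=f(v_1,\dots,v_k)\,\{\mathsf{POST}(A,f)\}_{\mathbf{eq}}$ |
| SEM-ASSGN | $C$ is an assignment and $\{A\}\,C\,\{B\}_\varphi$ is valid | $\{A\}\,C\,\{B\}_\varphi$ |
| SEQ | $\{A\}\,C_1\,\{B\}_\varphi$, $\ \{B\}\,C_2\,\{D\}_\tau$, $\ W=\mathit{Vars}$ | $\{A\}\,C_1;C_2\,\{D\}_{\tau\circ\varphi}$ |
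| IF | $\{A\}\,C_i\,\{B\}_\varphi$ for $i=1,2$, $\ A\xrightarrow{\mathbf{e*}}E_{\{x\}}$ | $\{A\}\,\mathbf{if}\ x\ \mathbf{then}\ C_1\ \mathbf{else}\ C_2\,\{B\}_\varphi$ |
| FOR | $\{A\}\,C\,\{A\}_\varphi$, $\ \mathsf{VARS}(C)\subseteq V$ | $\{A\}\,\mathbf{for}_n\ C\,\{A\}_{\varphi^n}$ |
| WHILE | $\{A\}\,C\,\{A\}_{\mathbf{eq}}$, $\ \mathsf{VARS}(C)\subseteq V$, $\ A\xrightarrow{\mathbf{e*}}E_{\{x\}}$ | $\{A\}\,\mathbf{while}\ x\ \mathbf{do}\ C\,\{A\}_{\mathbf{eq}}$ |

The original WHILE rule also asks that the guard lie in $V$, which the entailment already implies. There are seven structural rules, counting the free product rule from the appendix of [9].

| Rule | Premises | Conclusion |
|---|---|---|
| CONST | $\mathsf{VARS}(C)\cap V=\emptyset$ | $\{A\}\,C\,\{A\}_{\mathbf{eq}}$ |
| LIFT | $\{A\}\,C\,\{B\}_\varphi$ | $\{\bar A\}\,C\,\{B\}_\varphi$ |
| ID | $U=(V\cup\mathsf{VARS}(C))^c$ | $\{A\}\,C\,\{E_U\}_{\mathbf{e*}}$ |
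| DIR-PROD | $\{A\}\,C\,\{B_i\}_{\varphi_i}$ for $i=1,2$, with $B_1,B_2$ on disjoint sets | $\{A\}\,C\,\{B_1\times B_2\}_{\varphi_1\times\varphi_2}$ |
| CONS-1 | $\{A\}\,C\,\{B\}_\varphi$, $\ B\xrightarrow{\tau}D$ | $\{A\}\,C\,\{D\}_{\tau\circ\varphi}$ |
| CONS-2 | $\{A\}\,C\,\{B\}_\varphi$, $\ D\xrightarrow{\tau}A$, with $D$ on $V$ | $\{D\}\,C\,\{B\}_{\varphi\circ\tau}$ |
| FREE-PROD | $\{A_i\}\,C\,\{B_i\}_{\varphi_i}$ for $i=1,2$, with all assertions on $\mathit{Vars}$ | $\{A_1*A_2\}\,C\,\{B_1*B_2\}_{\varphi_1*\varphi_2}$ |

**Theorem 3.1 (Soundness; Mehta and Hsu).** *In the language of Section 3.2, where loops terminate, every triple derivable by these rules is valid.*

The pre- and post-condition may be on different sets of variables.

## 4 Soundness of Rules

### 4.1 Equivariant Relations

**Definition 4.1.** A relation $R\subseteq\Sigma_V\times\Sigma_W$ is *equivariant of type* $A\leadsto_\varphi B$, written $R:A\leadsto_\varphi B$, if for all $g\in G$,

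$$(\sigma,\omega)\in R\implies(a_g(\sigma),\,b_{\varphi(g)}(\omega))\in R.$$

The *pairing* of two relations with the same source is

$$\langle R_1,R_2\rangle=\{(\sigma,(\omega_1,\omega_2)) : (\sigma,\omega_1)\in R_1,\ (\sigma,\omega_2)\in R_2\}.$$

**Lemma 4.1.** *Equivariant relations are closed under composition, union and pairing:*

1. *If $R:A\leadsto_\varphi B$ and $S:B\leadsto_\tau D$, then $R;S:A\leadsto_{\tau\circ\varphi}D$.*
2. *If $R_i:A\leadsto_\varphi B$ for all $i$, then $\bigcup_iR_i:A\leadsto_\varphi B$.*
3. *If $R_i:A\leadsto_{\varphi_i}B_i$ for $i=1,2$, with $B_1,B_2$ on disjoint sets, then $\langle R_1,R_2\rangle:A\leadsto_{\varphi_1\times\varphi_2}B_1\times B_2$.*

*Proof.* Fix $g\in G$. For (1), if $\mu$ is an intermediate point for a pair in $R;S$, then $b_{\varphi(g)}(\mu)$ is one for the transformed pair. For (2), a pair in $R_i$ is sent to a pair in $R_i$. For (3), apply the hypothesis to each component. ∎

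For a function $F$, Definition 4.1 says $F\circ a_g=b_{\varphi(g)}\circ F$. The definitions of Section 3 can therefore be read as follows.

- **(a) Triples.** The triple $\{A\}\,C\,\{B\}_\varphi$ is valid exactly when its *graph* $C;\rho_W$ has type $\bar A\leadsto_\varphi B$.
- **(b) Lifting.** We have $\rho_V:\bar A\leadsto_{\mathbf{eq}}A$, and $\rho_U:\bar A\leadsto_{\mathbf{e*}}E_U$ for $U\subseteq V^c$.
- **(c) Entailment.** If $A\xrightarrow{\varphi}B$, then $\rho_W:A\leadsto_\varphi B$. When $V=W$ this says $a_g=b_{\varphi(g)}$, so also $\mathrm{id}:\bar A\leadsto_\varphi\bar B$.
- **(d) Guards.** If $A\xrightarrow{\mathbf{e*}}E_{\{x\}}$, then no $\bar a_g$ changes $x$, so $x?$ and $\neg x?$ have type $\bar A\leadsto_{\mathbf{eq}}\bar A$.

### 4.2 Proof of Soundness

*Proof of Theorem 3.1.* We show by induction on the derivation that the graph of the conclusion has the type required by (a).

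**Base cases.** SEM-ASSGN assumes the validity of its conclusion. For ASSGN, validity is the equation in Definition 3.3. In SKIP, CONST and ID, the command modifies no variable of the post-condition. The graph is then $\rho_V$ or $\rho_U$, and (b) applies.

**Inductive cases.** In LIFT, the premise and the conclusion have the same graph and the same required type.

In FREE-PROD, all three triples have graph $C$. Let $G_1*G_2$ act on pairs of states as the conclusion prescribes. The premises say that the elements of $G_1$ and of $G_2$ map $C$ into itself. So do their products, which make up $G_1*G_2$.

For the other seven rules, let $R$, or $R_1$ and $R_2$, be the graphs of the triples among the premises. In the two loop rules, $\mathsf{VARS}(C)\subseteq V$ gives $C=\langle R,\rho_{V^c}\rangle$. By (b) and Lemma 4.1(3), the loop body therefore has type

$$C:\ \bar A\leadsto_\varphi A\times E_{V^c}=\bar A,$$

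where $\varphi=\mathbf{eq}$ for WHILE. Now write out the graph of each conclusion using Section 3.2. The types of its parts come from the induction hypothesis, (b)–(d) and the last display.

| Rule | Graph of the conclusion | Types of the parts |
|---|---|---|
| SEQ | $R_1;R_2$ | $\bar A\leadsto_\varphi B=\bar B\leadsto_\tau D$ |
| CONS-1 | $R;\rho_U$, where $D$ is on $U\subseteq W$ | $\bar A\leadsto_\varphi B\leadsto_\tau D$ |
| CONS-2 | $\mathrm{id};R$ | $\bar D\leadsto_\tau\bar A\leadsto_\varphi B$ |
| DIR-PROD | $\langle R_1,R_2\rangle$ | $\bar A\leadsto_{\varphi_i}B_i$ |
| IF | $(x?\,;R_1)\cup(\neg x?\,;R_2)$ | $\bar A\leadsto_{\mathbf{eq}}\bar A\leadsto_\varphi B$ |
| FOR | $C^n;\rho_V$ | $\bar A\leadsto_\varphi\cdots\leadsto_\varphi\bar A\leadsto_{\mathbf{eq}}A$ |
| WHILE | $\bigcup_{n\ge0}(x?\,;C)^n;\neg x?\,;\rho_V$ | $\bar A\leadsto_{\mathbf{eq}}\cdots\leadsto_{\mathbf{eq}}\bar A\leadsto_{\mathbf{eq}}A$ |

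In every row, Lemma 4.1 gives the required type, including the homomorphism in the conclusion of the rule. ∎

## 5 Weakest Pre-Condition

Mehta and Hsu consider two notions of weakest pre-condition. One compares only faithful pre-conditions, and is constructed as a free product of subgroups of $\mathrm{Sym}(\Sigma)$. The other compares all pre-conditions on $\mathit{Vars}$, but requires the post-condition to act faithfully on the reachable states. The stabilizer of the graph meets both definitions.

**Definition 5.1.** For a command $C$ and an assertion $B=(H,b_W)$, let $F=C;\rho_W$ and

$$P=\{(p,h)\in\mathrm{Sym}(\Sigma)\times H : F\circ p=b_h\circ F\}.$$

Let $(p,h)$ act on $\Sigma$ by $p$, call the result $\mathsf{wp}(B,C)$, and put $\pi(p,h)=h$.

**Theorem 5.1.** *Let $C$ be a terminating command and $B$ any assertion. Then $P$ is a group and $\{\mathsf{wp}(B,C)\}\,C\,\{B\}_\pi$ is valid. If $A$ is an assertion on $\mathit{Vars}$ and $\{A\}\,C\,\{B\}_\tau$ is valid, there is a unique homomorphism $\eta$ such that $A\xrightarrow{\eta}\mathsf{wp}(B,C)$ and $\tau=\pi\circ\eta$.*

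The proof is in Appendix A. Like the groups constructed in [9], $P$ need not be finitely presented.

For $W=\mathit{Vars}$, the group $\mathsf G^*$ of [9] is the projection of $P$ to its first coordinate. Our change is to keep the witness $h$. If $B$ is faithful on $C(\Sigma)$, then $p$ determines $h$ and the projection is an isomorphism, so we recover their weakest faithful pre-condition.

## 6 Related Work

*Symmetry properties.* The logic, Theorem 3.1 and the description of $\mathsf{POST}$ by conjugation are due to Mehta and Hsu [9]. Their loop cases also contain the observation that $\mathsf{VARS}(C)\subseteq V$ extends the premise to whole states. Kammar and Pretnar [6] use equivariant maps as a foundation for "without loss of generality" arguments, and discuss [9] as related work. Mehta, Gode and Hsu [8] develop a different logic, with differential forms as assertions and pullbacks of forms as pre-conditions.

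*Nominal sets and nominal logic.* Lemma 4.1 is an elementary instance of the principle that whatever is defined from equivariant data is equivariant. This principle is a standard tool of nominal techniques [5, 10], and we claim no novelty for it. Our contribution is to reduce the rules of [9] to it.

*Relational semantics and Hoare logics.* Expressing control flow by tests, composition and union is standard in dynamic logic [4]. Kozen [7] uses this encoding to derive the rules of propositional Hoare logic. Arthan et al. [1] and Bonchi et al. [3] derive program logics from categorical structure. Relational Hoare logic [2] reasons about pairs of executions, and [9] discusses its connection with symmetry triples.

## 7 Conclusion

Reading triples as statements about graphs reduces soundness to three closure properties of equivariant relations. It also explains two side conditions. SEQ needs an intermediate assertion on all variables so that the types match, and WHILE uses $\mathbf{eq}$ so that all terms of its union have the same type.

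*Theoretical questions.* Theorem 5.1 is semantic. We have not addressed completeness, or when the stabilizer can be written in the finite syntax of [9].

*Richer languages.* Lemma 4.1 holds for arbitrary relations, so the proof can be reused when the semantics changes. Appendix B gives two examples.

## A Weakest Pre-Condition

*Proof of Theorem 5.1.* The group $\mathrm{Sym}(\Sigma)\times H$ acts componentwise on $\Sigma\times\Sigma_W$, and hence on its subsets. The element $(p,h)$ sends the graph of $F$ to the graph of $b_h\circ F\circ p^{-1}$. So $P$ is the stabilizer of the graph of $F$, and is a group. Its defining equation says that $\{\mathsf{wp}(B,C)\}\,C\,\{B\}_\pi$ is valid.

The two conditions on $\eta$ say precisely that $\eta(g)=(a_g,\tau(g))$. This formula defines a homomorphism into $\mathrm{Sym}(\Sigma)\times H$. Its image lies in $P$ because $\{A\}\,C\,\{B\}_\tau$ is valid. ∎

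## B Variants of the Semantics

Theorem 3.1 concerns the semantics of [9] and does not depend on the following remarks.

*Stored counters.* In [9], a for-loop denotes an iterate of its body. One could instead update the counter in the state, so that the loop denotes $(t:=0);(C;\,t:=t+\alpha_2)^n$. Suppose that $\bar A$ is the lifting of an assertion on a set that omits $t$. Then both counter assignments have type $\bar A\leadsto_{\mathbf{eq}}\bar A$, and the FOR row goes through as before. This variant needs some such condition: if $A$ translates $t$ and $C$ is $\mathbf{skip}$, the premises of FOR hold with $\varphi=\mathbf{eq}$, but the final value of $t$ is constant.

*Nontermination.* Let commands denote partial functions, and take (a) as the definition of validity. Section 4.2 uses termination of loops only to identify the graphs in CONST and ID with restrictions, so the other twelve rules remain sound. These two rules fail. The loop $\mathbf{while}\ x\ \mathbf{do}\ \mathbf{skip}$ modifies no variable, yet an action exchanging the truth values of $x$ does not preserve its domain.
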